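# Stochastic Rounding with Limited Independence Can Fail to Regularize Tall-and-Thin Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dexter, Boutsikas, Ma, Ipsen and Drineas showed that stochastic rounding, applied independently to every entry, moves a tall $n\times d$ matrix away from rank deficiency. We determine how far their independence assumption can be weakened. For $k\ge4$ and $m=\lfloor k/4\rfloor$, we construct an exactly $k$-wise independent stochastic rounding whose output is rank deficient *with probability one*, whenever $d\le n\le c\,d^{1+1/m}$. For taller matrices, the construction lowers the smallest singular value by an amount of order $\sqrt{d^{1+1/m}}$. A trace bound, valid for every input matrix, shows that both statements are optimal up to constants independent of $k$. In particular, regularization at a constant aspect ratio requires $\Theta(\log d)$-wise independence. Our main tool is an existence theorem for random sign matrices with prescribed low-order cumulants.

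## 1 Introduction

Stochastic rounding (SR) replaces a real number by one of its two neighbors in a finite set $\mathcal F$, with probabilities that make the result unbiased. It is widely used in low-precision computation; see the survey [7].

Dexter et al. [8] discovered that SR also regularizes. Let $A\in\mathbb R^{n\times d}$ be rounded entrywise to $\tilde A=A+E$. Let $\mathcal R$ be an upper bound on all $|E_{ij}|$, and set

$$\nu=\frac1{n\mathcal R^2}\min_{1\le j\le d}\sum_{i=1}^n\operatorname{Var}(E_{ij}).$$

They proved that, for every $A$ and with high probability,

$$\sigma_d(\tilde A)\ge\mathcal R\sqrt n\,\big(\sqrt\nu-\varepsilon_{n,d}\big),\tag{1}$$

where $\varepsilon_{n,d}\to0$ if $d=o((n/\log n)^{1/4})$. They asked for weaker assumptions and a smaller $\varepsilon_{n,d}$. Ma, Yu and Drineas [12] have since reached constant aspect ratios $n/d$.

Both results assume that all $nd$ rounding decisions are independent. Generating that many random numbers is a bottleneck on accelerators, which has prompted schemes that share them between entries [18]. The standard model of reduced randomness is *$k$-wise independence*: any $k$ decisions are independent. For thresholds of fixed precision, it can be implemented with $O(k\log n)$ random bits. We ask what remains of (1) under this assumption.

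### 1.1 Our results

Let $m=\lfloor k/4\rfloor$. For $4\le k\le c'\log d$, the best error term in (1) that holds for all $k$-wise independent roundings, with constant probability, is

$$\varepsilon_{n,d}\asymp\min\Big\{1,\sqrt{d^{1+1/m}/n}\Big\}.\tag{2}$$

Here $c'$ and the implied constants are absolute. Our main result, Theorem 4.1, constructs roundings for which the loss is this large. Theorem 4.4 shows that it is never larger. There are three consequences.

1. **Regularization can fail completely.** Up to $n\asymp d^{1+1/m}$, every outcome of the rounding can be rank deficient, even though $\nu=1$.

2. **Independence is useful in multiples of four.** If $n=\lfloor d^{1+\epsilon}\rfloor$, where $1/\epsilon$ is not an integer and $d$ is large, the required degree of independence is exactly $4\lceil1/\epsilon\rceil$.

3. **The regimes of [8] and [12] need different amounts of independence.** Suppose $\nu$ is bounded below. Four-wise independence suffices in the regime of [8], and indeed whenever $d=o(\sqrt n)$. The conclusion of [12] is false for every constant $k$.

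Section 2 collects background and Section 3 reviews related work. Section 4 contains the construction and the matching bound, and Section 5 lists open questions. Appendix A proves the existence theorem for cumulants.

## 2 Background

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $(D)_b=D(D-1)\cdots(D-b+1)$. The smallest singular value of an $n\times d$ matrix with $n\ge d$ is $\sigma_d$. For a function $f$ on a finite set, $\|f\|_2^2$ is the sum of the squares of its values.

For a set $H$ of matrix positions, let $X^H=\prod_{g\in H}X_g$.

### 2.2 Stochastic rounding with limited independence

If $x$ lies between consecutive elements $f<f'$ of $\mathcal F$, SR returns $f'$ with probability $(x-f)/(f'-f)$, and $f$ otherwise. A *$k$-wise independent SR* of $A$ is a random matrix whose entries have these marginal laws and of which any $k$ entries are independent.

A *$k$-wise independent sign matrix* is a random $X\in\{\pm1\}^{n\times d}$ with

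$$\mathbb E X^H=0\qquad\text{whenever }1\le|H|\le k.$$

Equivalently, it is a $k$-wise independent SR of $A=0$ to $\mathcal F=\{\pm1\}$. In this case $\mathcal R=\nu=1$.

### 2.3 Even graphs

We regard position $(i,j)$ as an edge between row vertex $i$ and column vertex $j$. For an edge set $H$, let $V(H)$ be the set of vertices it touches. Let $a(H)$ and $b(H)$ count its row and column vertices.

We call $H$ *even* if all its degrees are even. Then $|H|$ is even and $a(H),b(H)\le|H|/2$.

The *cycle rank* of an edge set is

$$r(H)=|H|-|V(H)|+\#\{\text{components of }H\}.$$

It is the number of edges outside a spanning forest. It is also the dimension of the $\mathbb F_2$-space of even subsets of $H$.

**Lemma 2.1.** *Let $H$ be nonempty and even, and let $r=r(H)$.*

*(a) There are at most $h^r$ ordered partitions of $H$ into $h$ even, possibly empty, sets. The cycle ranks of the parts sum to at most $r$, so at most $r$ parts are nonempty.*

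*(b) For $U\subseteq V(H)$, consider the equivalence relation on $H$ generated by sharing a vertex outside $U$. It has at most $r+|U|$ classes, which we call $U$-classes.*

*Proof.* Fix a spanning forest of $H$.

(a) An even subset is determined by its edges outside the forest, which gives the count. The spaces of even subsets of disjoint edge sets are linearly independent, which gives the bound on the ranks.

(b) At most $r$ classes contain an edge outside the forest. Any other class is a forest whose leaves lie in $U$, so it contains a path between two distinct vertices of $U$. View these paths as edges on the vertex set $U$. They form no cycle, since a cycle would give a nonempty even subset of the forest. So there are at most $|U|$ of them. ∎

### 2.4 Moments and cumulants

Let $\phi$ be a function on edge sets with $\phi(\emptyset)=1$. Its *cumulant function* $\kappa$ is defined by either of the equivalent identities

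$$\phi(H)=\sum_\pi\prod_{B\in\pi}\kappa(B),\qquad
\kappa(H)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\phi(B),\tag{3}$$

where $\pi$ runs over the partitions of $H\ne\emptyset$ into nonempty sets. If one of the two functions vanishes on all sets that are not even, so does the other.

If $\phi(H)=\mathbb EZ^H$, then $\kappa(H)$ is the joint cumulant of $(Z_g)_{g\in H}$. Joint cumulants are multilinear. They vanish when the variables split into two nonempty independent families.

### 2.5 Prescribing small moments

The next fact is contained in O'Donnell and Zhao's proof of [16, Theorem 1.1].

**Lemma 2.2.** *If real numbers $(y_H)_{1\le|H|\le k}$ satisfy $\sum_H y_H^2\le e^{-2k}$, then some random sign matrix $X$ has $\mathbb EX^H=y_H$ for all these $H$.*

*Proof.* Otherwise, convex separation gives a polynomial $f=\sum_{|H|\le k}f_HX^H$ that is nonnegative on sign matrices and has $f_\emptyset+\sum_{H\ne\emptyset}f_Hy_H<0$. Under the uniform measure, hypercontractivity [15, Theorem 9.22] gives

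$$\Big(\sum_H f_H^2\Big)^{1/2}\le e^k\,\mathbb E|f|=e^kf_\emptyset.$$

This contradicts the Cauchy–Schwarz inequality. ∎

## 3 Prior work

The bounds in [8, 12] assume full independence. So does Tikhomirov's earlier bound for arbitrary shifts of rectangular i.i.d. matrices [17].

Trace moments are a standard route to positive results under limited independence. Nelson and Nguyễn [13] use them to obtain subspace embeddings of dimension $O(d^2)$ from four-wise independent signs, and of nearly linear dimension from $O(\log d)$-wise independence. Our Theorem 4.4 combines that method with the projection argument of [8]. The lower bounds of [14] concern the dimension and sparsity of embeddings, rather than their independence.

Alon and Nussboim [2] study which properties of random graphs survive $k$-wise independence. The closest negative result we know is due to Doron, Murtagh, Vadhan and Zuckerman [9]. They use graphs of large girth to determine, up to a constant factor, the independence needed for spectral sparsification. We know of no earlier construction that matches the trace bound for the smallest singular value of dense sign matrices.

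Our starting point is a matrix whose rows are orthogonal to a hidden sign vector. This is a Boolean form of the negatively spiked Wishart model of Bandeira, Kunisky and Wein [3]. For other, rotationally invariant ensembles, Buhai, Hsieh, Jain and Kothari [5] showed that an extreme eigenvalue can escape low-degree tests. The use of vertex separators in Appendix A is borrowed from the theory of graph matrices [1].

## 4 Roundings with a small singular value

### 4.1 A simple example

Let $u\in\{\pm1\}^n$ and $v\in\{\pm1\}^d$ be independent and uniform, and let $X=uv^T$. A nonempty set of at most three edges has a vertex of odd degree, so $X$ is three-wise independent. It has rank one for every $n$.

The case $k\ge4$ is harder. Suppose the rows are drawn independently among the sign vectors orthogonal to a hidden sign vector. A cycle with $2l$ edges then has a moment of size about $d^{-l}$. There are about $(nd)^l$ such cycles, so these moments have Euclidean norm about $(n/d)^{l/2}$. For $n\gg d$, this is too large to be cancelled using Lemma 2.2.

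We will show that cycle moments can in fact be cancelled until their norm reaches order $d$. Lengths $2l\equiv2\pmod4$ can be cancelled at no cost by a symmetry. The longest remaining cycle has $4m$ edges, which leads to the condition $(n/d)^m\lesssim d$.

### 4.2 General degree of independence

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $k\ge4$, $m=\lfloor k/4\rfloor$ and $n_*=c\,d^{1+1/m}$, and suppose $n_*\ge d$. For every $n\ge d$ there is a $k$-wise independent $n\times d$ sign matrix $X$ such that:*

*(a) if $n\le n_*$, then $\operatorname{rank}X<d$ with probability one;*

*(b) if $n>n_*$, then with probability at least $1-12/n_*$,*

$$\sigma_d(X)\le\sqrt n-\tfrac14\sqrt{n_*}.$$

We add three comments.

1. The hypothesis $n_*\ge d$ allows $k$ to grow up to a constant multiple of $\log d$.
2. The theorem also applies to sketching. To guarantee that every $k$-wise independent sign matrix embeds $d$-dimensional subspaces with distortion $\epsilon<1/4$, one needs $\Omega(d^{1+1/m}/\epsilon^2)$ rows.
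3. The theorem describes the worst $k$-wise independent distribution. A particular generator may behave better. We have not tried to optimize $c$.

**Corollary 4.2.** *Let $k(n,d)$ be the least $k$ for which every $k$-wise independent $n\times d$ sign matrix has full column rank with probability at least $1/2$. There is an absolute constant $C_0$ such that, for $d\ge2$ and $n\ge C_0^2d$,*

$$4\left\lfloor\frac{\log d}{\log(C_0n/d)}\right\rfloor+4\ \le\ k(n,d)\ \le\ 4\left\lceil\frac{\log d}{\log(n/(C_0d))}\right\rceil.$$

The proof is in Section 4.6. If $n=\lfloor d^{1+\epsilon}\rfloor$ and $1/\epsilon$ is not an integer, both sides equal $4\lceil1/\epsilon\rceil$ for large $d$.

### 4.3 Fixed-point and floating-point grids

The failure in Theorem 4.1(a) occurs on every grid. Let $f<f'$ be consecutive elements of $\mathcal F$, and let all entries of $A$ equal $(f+f')/2$.

Form $X$ from two independent copies of the matrix in Theorem 4.1(a), each with $\lfloor d/2\rfloor$ columns. If $d$ is odd, add a column of independent signs. Then $A+\frac{f'-f}2X$ is a $k$-wise independent SR of $A$. Since $\operatorname{rank}A\le1$ and $\operatorname{rank}X\le d-2$, it is always rank deficient. This works whenever $d\le n\le(c/9)\,d^{1+1/m}$.

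### 4.4 Sign matrices with prescribed cumulants

We work with blocks of size $n\times D$. Let $\mathcal H$ be the family of nonempty even subsets of $[n]\times[D]$ with at most $k$ edges. Functions on $\mathcal H$ are extended by zero to sets that are not even.

A function is *symmetric* if it is unchanged by permutations of the rows and of the columns. A random matrix is *invariant* if its law is unchanged by permutations and sign changes of rows and columns. The *moment function* $H\mapsto\mathbb EX^H$ of an invariant matrix is symmetric and vanishes unless $H$ is even.

For $H\in\mathcal H$, define

$$\gamma(H)=\min\big\{|V(H')\cap V(H'')|:\ H=H'\sqcup H'',\ H',H''\ne\emptyset\big\}.$$

Taking $H'$ to be one edge shows that $\gamma\le2$. We have $\gamma(H)=0$ exactly when $H$ is disconnected, and $\gamma(H)=2$ when $H$ is a cycle. Set

$$q=8k^2,\qquad w(H)=q^{r(H)}D^{-\gamma(H)/2},\qquad\|f\|_w=\|wf\|_2.$$

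**Theorem 4.3.** *Let $K=4^{23}$, $k\ge4$, $D\ge K^k$ and $n\ge D^{1+1/k}$. Let $\kappa:\mathcal H\to\mathbb R$ be symmetric with $\|\kappa\|_w\le K^{-k}$, and define $\phi$ by (3). Then there is an invariant random matrix $Y\in\{\pm1\}^{n\times D}$ with*

$$|\mathbb EY^H-\phi(H)|\le n^{-3k}\qquad\text{for all }H\in\mathcal H.$$

On cycles, the weight $w$ contains the factor $1/D$. This is the gain over Lemma 2.2 that we need. The proof is in Appendix A.

### 4.5 Proof of Theorem 4.1

#### Outline of proof

We place four independent blocks side by side and shuffle their columns. Only the first block needs a small singular value. The other three cancel its moments.

1. We express $k$-wise independence of the shuffled matrix as a convolution identity.
2. We define the first block, and a mirror image of it that cancels all moments of order $2$ modulo $4$.
3. Theorem 4.3 supplies a third block that nearly cancels the remaining moments.
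4. Lemma 2.2 supplies a fourth block that makes the cancellation exact.

#### Proof

Let $c_1\le1/2$ be a small absolute constant, and put

$$c=c_1^2/25,\qquad D=2\lfloor d/8\rfloor,\qquad n_0=\lfloor c_1D^{1+1/m}\rfloor,\qquad\alpha=n_0/D.$$

The hypothesis $n_*\ge d$ gives $D\ge d/5$ and $D^{1/m}\ge5/c_1^2$. Using $n_0\ge\frac12c_1D^{1+1/m}$, we obtain

$$n_0\ge n_*,\qquad n_0\ge D^{1+1/(2m)}\ge D^{1+1/k},\qquad\alpha\ge1,\qquad\frac{\alpha^m}D\le c_1^m.\tag{4}$$

Since $k\le7m$, any quantity bounded by $C^k$, with $C$ absolute, is at most $c_1^{-m}$ once $c_1$ is small. Every choice of $c_1$ below is of this kind, so it is uniform in $k$. In particular, we may assume $D\ge K^k$ and $D\ge2T$, where $T=(2k)^{30}$.

Deleting rows preserves $k$-wise independence and rank deficiency. We therefore first treat $n\ge n_0$, and set

$$p=\sqrt{n_0/n}\in(0,1],\qquad\text{so that}\qquad p^2n=\alpha D.$$

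**1. A convolution identity.** Let $\mathcal A$ be the space of symmetric functions on $\mathcal H\cup\{\emptyset\}$, with the product

$$(f\star g)(H)=\sum f(H_1)\,g(H_2).$$

The sum is over ordered partitions $H=H_1\sqcup H_2$ into even, possibly empty, sets with no common column vertex. This product is commutative and associative. Its unit $\iota$ is the indicator of $\emptyset$.

If $f(\emptyset)=1$, then $f^{-1}=\sum_{j\ge0}(\iota-f)^{\star j}$, and this sum is finite. Also, $(f\star g)(H)$ has at most $2^k$ terms, so Cauchy–Schwarz gives

$$\|f\star g\|_2\le2^k\|f\|_2\|g\|_2.\tag{5}$$

Let $\omega(H)=(D)_{b(H)}/D^{b(H)}$, so that $1-b(H)^2/D\le\omega(H)\le1$.

Let $X_1,\dots,X_4$ be independent invariant $n\times D$ sign matrices with moment functions $\phi_1,\dots,\phi_4$. Let $X'$ be $[X_1\ X_2\ X_3\ X_4]$ with its columns in uniformly random order. We claim that $X'$ is $k$-wise independent if

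$$(\omega\phi_1)\star(\omega\phi_2)\star(\omega\phi_3)\star(\omega\phi_4)=\iota.\tag{6}$$

Indeed, take $H$ with $1\le|H|\le k$. By exchangeability we may assume that its $b$ columns lie in $[D]$. A given assignment of these columns to the four blocks, with $b_s$ columns in block $s$, has probability $\prod_s(D)_{b_s}/(4D)_b$. It contributes zero unless all four parts of $H$ are even.

Hence $\mathbb E(X')^H=0$ if $H$ is not even. If $H$ is even, $\mathbb E(X')^H$ is $D^b/(4D)_b$ times the left side of (6) at $H$. This proves the claim.

**2. The first block and its mirror image.** Generate the rows of $X_1$ independently as follows. With probability $1-p$, the row is uniform in $\{\pm1\}^D$. With probability $p$, choose a uniformly random perfect matching of $[D]$ and put $(\zeta,-\zeta)$ on each pair, with independent uniform signs $\zeta$. Finally, multiply the columns by independent uniform signs $y_1,\dots,y_D$.

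Define $X_2$ in the same way, with $(\zeta,\zeta)$ in place of $(\zeta,-\zeta)$. Both matrices are invariant.

A fixed set of $2j\le k$ columns, with $j\ge1$, is a union of matched pairs with probability

$$\psi_j=\prod_{i=1}^j\frac{2i-1}{D-2i+1}\le k^{j-1}(2/D)^j.$$

Column signs cancel on even sets. Therefore

$$\phi_2(H)=\prod_{\text{rows }i\in V(H)}p\,\psi_{\deg(i)/2},\qquad\phi_1(H)=(-1)^{|H|/2}\phi_2(H).$$

Both are bounded in absolute value by

$$\lambda(H)=(p/k)^{a(H)}(2k/D)^{|H|/2}.$$

Since $p/k\le1$, we have

$$\lambda(H_1)\lambda(H_2)\le\lambda(H_1\sqcup H_2).\tag{7}$$

Multiplication by $(-1)^{|H|/2}$ is an automorphism of $\mathcal A$ that exchanges $\phi_1$ and $\phi_2$. Its fixed subalgebra $\mathcal A_0$ consists of the functions that vanish unless $4$ divides $|H|$. Such functions are supported on $|H|\le4m$.

Define the target for the third block by

$$\phi=(\phi_1\star\phi_2)^{-1}.$$

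Then $\phi$, $\omega\phi$ and $(\omega\phi_1)\star(\omega\phi_2)$ all lie in $\mathcal A_0$.

**3. The third block.** Let $\kappa$ be the cumulant function of $\phi$. By (3), it also vanishes unless $4$ divides $|H|$. For use in Step 4, we estimate at the same time

$$M=|\phi_1|\star|\phi_2|\star|\phi|.$$

*Reduction to connected sets.* Call $f\in\mathcal A$ *multiplicative* if $f(\emptyset)=1$ and $f(H)$ is the product of the values of $f$ on the components of $H$. The functions $\phi_1,\phi_2$ are multiplicative, and $\star$ preserves this property.

Inversion preserves it too. Given a multiplicative $f$, define a multiplicative $g$ recursively so that $f\star g$ vanishes on connected sets. Then $f\star g$ is multiplicative, so it equals $\iota$. Thus $\phi$ and $M$ are multiplicative.

It follows that $\kappa$ vanishes on disconnected sets. To see this, set it to zero there and solve the first identity in (3) recursively on connected sets. Both sides of that identity are then multiplicative, so it holds everywhere.

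*Pointwise bounds.* Let $H\in\mathcal H$ and $r=r(H)$. Expand

$$\phi=\sum_{i,j\ge0}(\iota-\phi_1)^{\star i}\star(\iota-\phi_2)^{\star j}.$$

Lemma 2.1(a) and (7) give

$$|\phi(H)|\le\lambda(H)\sum_{h=1}^r(h+1)h^r\le(2r)^{3r}\lambda(H).$$

Applying them again gives $|\kappa(H)|\le r^{r+1}(2r)^{3r}\lambda(H)$ and $M(H)\le3^r(2r)^{3r}\lambda(H)$. Hence

$$\max\{|\kappa(H)|,M(H)\}\le(2r)^{5r}\lambda(H)\le32\,(2k)^{10(r-1)}\lambda(H).\tag{8}$$

*Counting.* Let $\mathcal C_{l,x}$ be the family of connected $H\in\mathcal H$ with $|H|=2l$ and $r(H)=x+1$. Such an $H$ has $a+b=2l-x$ vertices.

An Euler circuit starting at a row lists $2l$ vertices, of which $x$ are repetitions. There are at most $k^{2x}$ ways to choose the repeated positions and the earlier positions that they copy. This choice determines $a$ and $b$, and leaves at most $n^aD^b$ choices of vertices.

Since $a,b\le l$, we have $l-a\le x$, and so

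$$n^aD^b\lambda(H)^2=4^l\alpha^ak^{2(l-a)}D^{-x}\le(4\alpha)^l(k^2/D)^x.$$

Together with (8), this yields

$$\sum_{H\in\mathcal C_{l,x}}\max\{|\kappa(H)|,M(H)\}^2\le2^{10}(4\alpha)^l\Big(\frac{(2k)^{24}}D\Big)^x.\tag{9}$$

*Applying Theorem 4.3.* A connected set has $\gamma\ge1$, and it is a cycle if $x=0$. Thus $\gamma+x\ge\max\{2,x\}$ on $\mathcal C_{l,x}$. Using $q\le(2k)^3$, (9) and (4), we obtain

$$\|\kappa\|_w^2\le2^{10}\sum_{l\le2m}(4\alpha)^l\sum_{x\ge0}\frac{T^{x+1}}{D^{\max\{2,x\}}}
\le2^{13}T^3\frac{(4\alpha)^{2m}}{D^2}\le2^{13}T^3(4c_1)^{2m}.$$

This is at most $K^{-2k}$ if $c_1$ is small. Theorem 4.3 now gives an invariant $X_3$ whose moment function satisfies $|\phi_3-\phi|\le n^{-3k}$.

**4. The fourth block.** Define

$$\rho_0=(\omega\phi_1)\star(\omega\phi_2)\star(\omega\phi)-\iota,\qquad
\rho=(\omega\phi_1)\star(\omega\phi_2)\star(\omega\phi_3)-\iota.$$

In each term of the first convolution, the three factors $\omega$ have product in $[1-k^2/D,1]$. Since $\phi_1\star\phi_2\star\phi=\iota$, it follows that $|\rho_0|\le(k^2/D)M$. Moreover, $\rho_0\in\mathcal A_0$.

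Let $z=1/(256\alpha)$. Every member of $\mathcal H$ has at least four edges, so (9) gives

$$\sum_{H\text{ connected}}z^{|H|/2}M(H)^2\le2^{11}\sum_{l\ge2}64^{-l}\le1.$$

Because $M$ is multiplicative,

$$\sum_{|H|\le4m}M(H)^2\le z^{-2m}\prod_{H\text{ connected}}\big(1+z^{|H|/2}M(H)^2\big)\le e\,(256\alpha)^{2m}.$$

Hence $\|\rho_0\|_2\le2k^2(256c_1)^m$. Also, $|\rho-\rho_0|\le3^kn^{-3k}$ pointwise, both functions vanish at $\emptyset$, and $|\mathcal H|\le n^{2k}$. For small $c_1$ we conclude that

$$\|\rho\|_2\le2k^2(256c_1)^m+3^kn^{-2k}\le\tfrac14e^{-k}.$$

By (5) and the geometric series, $\|(\iota+\rho)^{-1}-\iota\|_2\le2\|\rho\|_2$. Since $\omega\ge1/2$, the function

$$\phi_4=(\iota+\rho)^{-1}/\omega$$

satisfies $\|\phi_4-\iota\|_2\le e^{-k}$. By Lemma 2.2, it is the moment function of a random sign matrix $X_4$. Random permutations and sign changes make $X_4$ invariant without changing these moments.

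Now (6) holds, so $X'$ is $k$-wise independent. Append $d-4D$ columns of independent signs to obtain $X$.

It remains to bound $\sigma_d(X)$. Let $y$ be the vector of column signs of $X_1$. Then

$$\sigma_d(X)^2\le\|X_1y\|_2^2/D.$$

Every row generated from a matching contributes zero to the right side. If $n=n_0$, then $p=1$ and $X$ is always rank deficient. Deleting rows proves both (a) and (b) for all $n\le n_0$.

If $n>n_0$, the right side is a sum of $n$ independent variables with mean $1-p$ and second moment at most $3$. By Chebyshev's inequality, it exceeds $n(1-p/2)$ with probability at most $12/(p^2n)=12/n_0$. Outside this event,

$$\sigma_d(X)\le\sqrt n\,(1-p/4)=\sqrt n-\tfrac14\sqrt{n_0}.$$

Since $n_0\ge n_*$, the proof is complete. ∎

### 4.6 Theorem 4.1 is tight

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{n\times d}$ with $n\ge d$, let $k\ge4$, and let $m=\lfloor k/4\rfloor$. Let $E$ have $k$-wise independent, mean-zero entries bounded in absolute value by $\mathcal R$. For $0<\delta<1$, with probability at least $1-\delta$,*

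$$\sigma_d(A+E)\ge\mathcal R\Big(\sqrt{n\nu}-C\sqrt{d+m}\,(d/\delta)^{1/(2m)}\Big).$$

In the range of Theorem 4.1 we have $m\le d$, so the two theorems together give (2).

*Proof.* Scale so that $\mathcal R=1$, and put $v=n\nu-d$. We may assume $v\ge d+m$, since otherwise the bound is negative for $C\ge2$.

As in [8], let $P$ be the orthogonal projector onto the complement of the range of $A$. Then $\sigma_d(A+E)\ge\sigma_d(PE)$. Pairwise independence gives $\mathbb E[E^TPE]=\operatorname{diag}(v_j)$, where

$$v_j=\sum_iP_{ii}\operatorname{Var}(E_{ij})\ge n\nu-\operatorname{tr}(I-P)\ge v.$$

Let $G=PE\operatorname{diag}(v_j)^{-1/2}$ and $W=G^TG-I$. The polynomial $\operatorname{tr}W^{2m}$ has degree at most $4m\le k$ in the entries of $E$. We may therefore compute its expectation as if the entries were fully independent.

We use Talagrand's inequality [4, Theorem 7.12]. It says that a convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $s$ with probability at most $4e^{-s^2/16}$.

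For a unit vector $y$, the function $E\mapsto\|Gy\|_2$ is convex and $v^{-1/2}$-Lipschitz. Its mean square is $1$, so its median is $1+O(v^{-1/2})$. Integrating the tail with $h=2(d+m)\le2v$ gives

$$\big(\mathbb E|y^TWy|^h\big)^{1/h}=O\big(\sqrt{h/v}+h/v\big)=O\big(\sqrt{h/v}\big).$$

The spectral norm $\|W\|$ is at most twice the maximum of $|y^TWy|$ over a $1/4$-net of the sphere, which can be chosen with at most $9^d$ points. Hence $(\mathbb E\|W\|^h)^{1/h}\le C_1\sqrt{(d+m)/v}$, and

$$\mathbb E\operatorname{tr}W^{2m}\le d\,\big(C_1^2(d+m)/v\big)^m.$$

This last bound also holds for the original $E$. By Markov's inequality, with probability at least $1-\delta$,

$$\|W\|\le\beta:=C_1\sqrt{(d+m)/v}\,(d/\delta)^{1/(2m)}.$$

On this event $\sigma_d(PE)\ge\sqrt v\,(1-\beta)$. Finally, $\sqrt v\ge\sqrt{n\nu}-\sqrt d$. ∎

*Proof of Corollary 4.2.* Take $C_0=\max\{e,1/c,5C^2\}$.

For the lower bound, let $m$ be the floor in the statement. If $m=0$, use Section 4.1. Otherwise $n\le cd^{1+1/m}$, and Theorem 4.1(a) applies with $k=4m+3$.

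For the upper bound, let $m$ be the ceiling. Then $m\le d$ and $n\ge5C^2d^{1+1/m}$. Theorem 4.4 with $A=0$, $k=4m$ and $\delta=1/2$ gives a positive lower bound on $\sigma_d$. ∎

## 5 Future work

Our distribution is obtained from a fixed-point theorem and convex separation. It would be useful to have an explicit sampler, and to know whether a generator used in hardware comes close to this worst case.

A second question concerns the size of the kernel. Independent copies of our matrix give corank $s$ when $d\le n\le c\lfloor d/s\rfloor^{1+1/m}$. The trace bound only limits the expected corank to $d\,(O(d/n))^m$. We do not know the correct dependence on $s$.

## References

[1] K. Ahn, D. Medarametla, A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

[2] N. Alon, A. Nussboim. $k$-wise independent random graphs. arXiv:0804.1268.

[3] A. S. Bandeira, D. Kunisky, A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.

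[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. K. Kothari. The quasi-polynomial low-degree conjecture is false. Preprint, 2025.

[6] A. Lempel, S. Even, I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, Gordon and Breach, 1967, 215–232.

[7] M. Croci, M. Fasi, N. J. Higham, T. Mary, M. Mikaitis. Stochastic rounding: implementation, error analysis and applications. *R. Soc. Open Sci.* 9 (2022), 211631.

[8] G. Dexter, C. Boutsikas, L. Ma, I. C. F. Ipsen, P. Drineas. Stochastic rounding implicitly regularizes tall-and-thin matrices. arXiv:2403.12278.

[9] D. Doron, J. Murtagh, S. Vadhan, D. Zuckerman. Spectral sparsification via bounded-independence sampling. arXiv:2002.11237.

[10] S. Even, R. E. Tarjan. Computing an $st$-numbering. *Theoret. Comput. Sci.* 2 (1976), 339–344.

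[11] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20 (1992), 1893–1901.

[12] L. Ma, T. Yu, P. Drineas. Stochastic rounding increases small singular values. arXiv:2606.00312.

[13] J. Nelson, H. L. Nguyễn. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. arXiv:1211.1002.

[14] J. Nelson, H. L. Nguyễn. Lower bounds for oblivious subspace embeddings. arXiv:1308.3280.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569.

[17] K. Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. arXiv:1409.7975.

[18] Z. Wang et al. Efficient quantization training with stochastic rounding via structured subspace randomness. arXiv:2610.36587.

## Appendix A: Proof of Theorem 4.3

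We perturb a matrix of independent signs by a polynomial in its own entries. The cumulants of the result equal the coefficients of that polynomial, up to nonlinear terms. Section A.1 provides two lemmas that control these terms. Section A.2 solves for the coefficients and rounds the result to signs.

### A.1 Two lemmas on overlapping graphs

Call $(F_0,\dots,F_N)\in\mathcal H^{N+1}$ *closed* if every edge lies in an even number of the $F_s$. Let $\mu_v$ be the number of indices $s$ with $v\in V(F_s)$. In a closed tuple, $\mu_v\ne1$.

The *pattern* of the tuple is $(S_v)_v$, where

$$S_v=\{s:v\in V(F_s)\}\ \text{ if }\mu_v\ge3,\qquad S_v=\emptyset\ \text{ otherwise}.$$

Put $\Delta=\sum_{v:\,\mu_v\ge3}(\mu_v-2)$, which depends only on the pattern. Let $n_v=n$ for row vertices and $n_v=D$ for column vertices.

**Lemma A.1.** *Let $N\ge1$, and let $u_0,\dots,u_N$ be nonnegative symmetric functions on $\mathcal H$. Summing over the closed tuples with a given pattern,*

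$$\sum\ \prod_{s=0}^Nu_s(F_s)N^{-r(F_s)/2}\ \le\ \prod_{s=0}^N\|u_s\|_2\ \prod_v\Big(\frac{kN}{n_v}\Big)^{|S_v|/2}.$$

*Proof.* Let $U_s=\{v:s\in S_v\}$. For each tuple and each edge, pair up the indices of the sets that contain the edge. Let $F_{st}=F_{ts}$ consist of the edges for which $s$ is paired with $t$. Then $F_s=\bigsqcup_{t\ne s}F_{st}$.

A vertex of $V(F_s)\setminus U_s$ occurs in exactly one other set $F_t$, so all edges of $F_s$ at that vertex lie in $F_{st}$. Thus each $U_s$-class of $F_s$ lies in a single $F_{st}$.

Define a function $f_s$ of $N$ arbitrary edge sets $(F_{st})_{t\ne s}$ as follows. Its value is $u_s(F)N^{-r(F)/2}$ if these sets partition some $F\in\mathcal H$ with $U_s\subseteq V(F)$, without splitting a $U_s$-class. Otherwise its value is zero.

The sum in the lemma is at most $\sum\prod_sf_s$, taken over all families $(F_{st})_{s<t}$. Each variable occurs in exactly two factors. The generalized Cauchy–Schwarz inequality [11] therefore bounds this sum by $\prod_s\|f_s\|_2$. (One can see this by repeatedly merging two factors and summing over their shared variables.)

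By Lemma 2.1(b), each $F$ has at most $N^{r(F)+|U_s|}$ permitted partitions. A uniformly random relabeling of $F$ touches all of $U_s$ with probability at most $\prod_{v\in U_s}(k/n_v)$. Since $u_s$ is symmetric,

$$\|f_s\|_2^2\le N^{|U_s|}\sum_{F:\,U_s\subseteq V(F)}u_s(F)^2\le\|u_s\|_2^2\prod_{v\in U_s}\frac{kN}{n_v}.$$

Multiplying over $s$ proves the lemma. ∎

Call a closed tuple *linked* if both of the following hold:

- each of $F_1,\dots,F_N$ shares an edge with $F_0$;
- the graph on $\{1,\dots,N\}$ that joins $s$ and $t$ when $F_s\cap F_t\ne\emptyset$ is connected.

**Lemma A.2.** *Every linked tuple satisfies*

$$\sum_{s=1}^N\gamma(F_s)-\gamma(F_0)\le\Delta,\qquad r(F_0)-\sum_{s=1}^Nr(F_s)\le\Delta.$$

*Proof.* Choose a partition $F_0=F'\sqcup F''$ that attains $\gamma(F_0)$. Form a graph with $N+2$ nodes $F',F'',F_1,\dots,F_N$. Join two nodes if they share an edge, and also join $F'$ to $F''$.

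This graph is $2$-connected. After deleting some $F_s$, every other $F_t$ is still adjacent to $F'$ or $F''$. After deleting $F'$, the nodes $F_1,\dots,F_N$ are still connected, and $F''$ is adjacent to one of them because the tuple is closed. Deleting $F''$ is symmetric.

We use the $st$-numbering theorem [6, 10]. Given an edge of a $2$-connected graph, the nodes can be ordered with its endpoints first and last, so that every other node has both an earlier and a later neighbor. Take such an order from $F'$ to $F''$.

Call a vertex of $F_s$ *interior* to $F_s$ if it also occurs in an earlier set and in a later set. We claim that $F_s$ has at least $\gamma(F_s)$ interior vertices. Every edge of $F_s$ occurs earlier or later, and both kinds of edge are present. If some edge is of both kinds, its two endpoints are interior. Otherwise the two kinds partition $F_s$ into nonempty sets, and their common vertices are interior. This proves the claim.

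A vertex that occurs in $\mu\ge2$ of the $N+2$ sets is interior to $\mu-2$ of them. These counts sum to $\Delta+\gamma(F_0)$, which proves the first inequality.

For the second, partition $F_0$ into sets $H_s\subseteq F_s$ for $1\le s\le N$. The number of components of $F_0$ is at most the total number of components of the $H_s$. Hence

$$r(F_0)-\sum_sr(H_s)\le\sum_s|V(H_s)|-|V(F_0)|\le\sum_{v\in V(F_0)}(\mu_v-2)\le\Delta.$$

Finally, $r(H_s)\le r(F_s)$. ∎

### A.2 The construction

Let $\xi$ be an $n\times D$ matrix of independent uniform signs. For a symmetric function $t:\mathcal H\to\mathbb R$, define

$$Z_g=\xi_g+W_g,\qquad W_g=\xi_g\sum_{F\in\mathcal H:\,g\in F}\frac{t(F)}{|F|}\,\xi^F.$$

Let $\kappa_t(H)$ be the joint cumulant of $(Z_g)_{g\in H}$. It is symmetric in $H$ and polynomial in $t$. Negating a row or column of $\xi$ negates the same row or column of $Z$. So $\kappa_t(H)=0$ unless $H$ is even.

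**1. Expanding the cumulants.** Fix $H\in\mathcal H$ and expand $\kappa_t(H)$ by multilinearity. A term is specified by a set $I\subseteq H$ and sets $F_g\ni g$ for $g\in I$. It equals $\prod_{g\in I}t(F_g)/|F_g|$ times the joint cumulant of the monomials

$$\xi_g\xi^{F_g}\quad(g\in I),\qquad\xi_g\quad(g\in H\setminus I).\tag{10}$$

The product of these monomials over a block $B\subseteq H$ has mean $1$ if $B$ is the symmetric difference of the sets $F_g$ with $g\in B\cap I$. Otherwise it has mean $0$. So in a partition that contributes to (3), every block meets $I$ and is determined by its intersection with $I$.

Put $N=|I|$. Terms with $N=0$ vanish. A nonzero term with $N=1$ has $F_g=H$, and these terms sum to $t(H)$.

For $N\ge2$, the cumulant of (10) is bounded in absolute value by the number of ordered partitions of $I$, and hence by $N^N$. It vanishes unless the tuple $(H,(F_g)_{g\in I})$ is closed. It also vanishes if the $F_g$ split into two nonempty groups with no common edge, because the monomials (10) then split into two independent families. Thus only linked tuples contribute.

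There are $N!$ orderings of $I$. An ordered tuple $(F_1,\dots,F_N)$ allows at most $\prod_s|F_s|$ choices of the corresponding elements of $I$. Since $N^N/N!\le e^N$,

$$|\kappa_t(H)-t(H)|\le\sum_{N=2}^ke^NQ_N(H),\qquad
Q_N(H)=\sum_{(H,F_1,\dots,F_N)\text{ linked}}\ \prod_{s=1}^N|t(F_s)|.\tag{11}$$

**2. Bounding the nonlinear terms.** Choose a nonnegative symmetric $u_0$ with $\|u_0\|_2=1$ and $\|Q_N\|_w=\sum_Hu_0(H)w(H)Q_N(H)$. Put $u_1=\dots=u_N=w|t|$. Write $r_s=r(F_s)$ and $\gamma_s=\gamma(F_s)$. Then

$$\|Q_N\|_w=\sum_{\text{linked}}\Theta\prod_{s=0}^Nu_s(F_s)N^{-r_s/2},$$

where

$$\Theta=N^{r_0}\Big(\frac q{\sqrt N}\Big)^{r_0-\sum_{s\ge1}r_s}D^{(\sum_{s\ge1}\gamma_s-\gamma_0)/2}.$$

We have $1\le q/\sqrt N\le q\le4^k$ and $q^5\le\sqrt D$. By Lemma A.2 and $\gamma_s\le2$,

$$\Theta\le N^kq^\Delta D^{\min\{\Delta,2N\}/2}\le(2^kq^{10})^N\Big(\frac{\sqrt D}{q^4}\Big)^\Delta.$$

For the last step, write $\sqrt D=q^5\cdot(\sqrt D/q^5)$. Bound the exponent of the first factor by $2N$ and that of the second by $\Delta$.

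Now apply Lemma A.1 and sum over all patterns. This sum factorizes over the vertices:

$$\|Q_N\|_w\le\big(2^kq^{10}\|t\|_w\big)^N\prod_v\left(1+\sum_{\mu\ge3}\binom{N+1}\mu\Big(\frac{\sqrt D}{q^4}\Big)^{\mu-2}\Big(\frac{kN}{n_v}\Big)^{\mu/2}\right).$$

Since $(N+1)\sqrt{kN}\le q$ and $D\le n_v$, the inner sum is at most

$$\frac1{n_v}\sum_{\mu\ge3}q^{8-3\mu}\le\frac1{n_v}.$$

The product is therefore at most $(1+1/n)^n(1+1/D)^D\le e^2$. With $\Lambda=4^{11k}$, we obtain

$$e^N\|Q_N\|_w\le(\Lambda\|t\|_w)^N\qquad(2\le N\le k).\tag{12}$$

**3. Solving for $t$.** Put $\eta=1/(4\Lambda^2)$. By (11) and (12), $\|t\|_w\le\eta$ implies

$$\|\kappa_t-t\|_w\le2\Lambda^2\eta^2=\eta/2.$$

The function $\kappa'(H)=2^{|H|}\kappa(H)$ satisfies $\|\kappa'\|_w\le2^kK^{-k}\le\eta/2$. So the continuous map

$$t\mapsto\kappa'-(\kappa_t-t)$$

sends the ball $\|t\|_w\le\eta$ of symmetric functions into itself. Brouwer's theorem gives a $t$ in this ball with $\kappa_t=\kappa'$. For this $t$, (3) yields

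$$\mathbb E(Z/2)^H=\phi(H)\qquad(H\in\mathcal H).\tag{13}$$

**4. Rounding to signs.** Since $q$ is even, $\mathbb EW_g^q$ is at most the sum of $\prod_s|t(F_s)|$ over the closed $q$-tuples whose members all contain $g$. In such a tuple, both endpoints $v$ of $g$ have $|S_v|=q$.

Apply Lemma A.1 with $N=q-1$ and all $u_s=w|t|$. Note that $|t(F)|\le D\,u_s(F)N^{-r(F)/2}$. Summing over patterns gives

$$\mathbb EW_g^q\le(D\eta)^q\Big(\frac{kq}n\Big)^{q/2}\Big(\frac{kq}D\Big)^{q/2}\prod_v\left(1+\sum_{\mu\ge3}\Big(\frac{q^2}{\sqrt{n_v}}\Big)^\mu\right).$$

Since $D\ge4q^{12}$, the product is again at most $e^2$. The hypothesis $n\ge D^{1+1/k}$ gives

$$(D/n)^{q/2}\le n^{-4k^2/(k+1)}\le n^{-3k}.$$

As $\eta kq\le1/2$, we conclude that

$$\mathbb EW_g^q\le e^22^{-q}n^{-3k}\le\frac{n^{-3k}}{2k}.\tag{14}$$

Let $\hat Z$ be $Z/2$ with each entry clipped to $[-1,1]$. For $H\in\mathcal H$, put $\Gamma=\max_{g\in H}|W_g|$. If $\Gamma\le1$, then $\hat Z^H=(Z/2)^H$. If $\Gamma>1$, both products have absolute value at most $\Gamma^k\le\Gamma^q$. By (13) and (14),

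$$|\mathbb E\hat Z^H-\phi(H)|\le2\,\mathbb E\Gamma^q\le n^{-3k}.$$

Given $\hat Z$, round its entries stochastically and independently to $\{\pm1\}$, and call the result $Y$. Then $\mathbb EY^H=\mathbb E\hat Z^H$ for every $H$.

Finally, apply uniformly random permutations and sign changes to the rows and columns of $Y$. This makes $Y$ invariant. It preserves the estimate, because $\phi$ is symmetric and sign changes cancel on even sets. ∎
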